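\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ric}{\mathcal{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\lam}{\boldsymbol{\lambda}}
\newcommand{\Vu}{\overline{V}}
\newcommand{\Vl}{\underline{V}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sketch}{\noindent\textbf{Proof sketch.}\ }

\begin{document}

\title{Disturbance Attenuation Regulator with One Causal Uncertainty Block: Exact Infinite Horizon Solution from a Known Initial State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
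This paper solves the infinite horizon minmax linear quadratic problem for a discrete time, time-invariant system with a known initial state and one unstructured, causal, time-varying uncertainty of bounded gain. The system is stabilizable, the weights are positive definite, states and controls are unconstrained, and the uncertainty enters only the state equation. In this game the plant replenishes the disturbance budget, and the budget must remain nonnegative at every stage.

When an associated $H_\infty$ level is finite, we prove that the optimal cost over all deterministic output feedback policies is the value of a convex optimization over a monotone sequence of multipliers. An optimal policy is a feedforward signal plus a linear time-invariant $H_\infty$ feedback that does not depend on the initial state. The sensors affect the optimal cost only through the $H_\infty$ level, and so does any prescribed linear time-invariant feedback. A semidefinite program with $N$ stages approximates the cost with relative error $O(N^{-1/2})$, with an explicit plant-dependent constant. The classical constant multiplier controller can be worse by an arbitrarily large factor. With a second, separate disturbance budget, evaluating the worst-case cost is NP-hard.
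\end{abstract}

\section{Introduction}
\label{sec:intro}

The disturbance attenuation regulator (DAR) is a game in which a controller minimizes a quadratic cost and a constrained disturbance maximizes it. In its signal bound form (SiDAR), the disturbance has a fixed amount of energy to spend. Didinsky and Ba\c{s}ar \cite{db} studied this game for nonzero initial states. Mannini and Rawlings \cite{mra,mrb} recently gave a recursive state feedback solution. They add the remaining budget to the state and reduce the Bellman recursion to a convex optimization over one multiplier.

A fixed budget describes an external disturbance. It does not describe an error in the model, whose effect grows with the signals that excite it. If the disturbance $w$ is produced from a plant output $z$ by causal unmodeled dynamics with gain at most one and initial energy at most $\alpha$, then
\begin{equation}
\sum_{j=0}^{k}|w_j|^2\le \alpha+\sum_{j=0}^{k}|z_j|^2\qquad\text{for every }k\ge0
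\label{hard}
\end{equation}
This is a hard integral quadratic constraint. The budget is replenished at a rate that the controller influences, and energy cannot be spent before it is received. We call the resulting game the \emph{gain bound disturbance attenuation regulator} (GaDAR).

The classical treatment keeps \eqref{hard} only in the limit $k\to\infty$. The lossless S-procedure of Yakubovich \cite{yak} and Megretski and Treil \cite{mt} then gives one constant multiplier, and leads to the minimax controllers of Savkin and Petersen \cite{sp} and their discrete time version \cite{msp}. Bounds of the same type underlie robust $H_2$ design \cite{sto} and the robust predictive controller of Kothare et al.\ \cite{kbm}. This relaxation lets the disturbance borrow energy from the future, a known source of conservatism in robust $H_2$ analysis \cite{pf}.

Keeping all of \eqref{hard} means maximizing a convex cost under infinitely many quadratic constraints, a setting in which multiplier relaxations usually have a gap. Two earlier works are closest to ours. Rousse et al.\ \cite{rgh} use an energy state and time-varying scalings to describe exactly, under additional assumptions, the reachable set of a continuous time system with a hard constraint. Their control input is a given signal. Gramlich et al.\ \cite{gshe} synthesize time-varying affine state feedback with time-varying multipliers for pointwise uncertainty constraints, and obtain upper bounds on the cost. To our knowledge, neither the value nor an optimal policy of the game \eqref{hard} was known, even for state feedback.

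We determine both for a known initial state, under the assumptions of Section~\ref{sec:setup}: a stabilizable time-invariant plant, positive definite weights, no state or control constraints, and no direct feedthrough from $w$. When the $H_\infty$ level of Definition~\ref{def:level} is finite:
\begin{itemize}
\item The optimal cost over all deterministic, possibly nonlinear, output feedback policies is the value of a convex optimization (Theorem~\ref{th:main}).
\item The design separates. An optimal policy combines one linear time-invariant (LTI) feedback, valid for all initial states and budgets, with a feedforward signal. If another LTI feedback of finite level is prescribed, the best attainable cost depends on it only through that level (Theorem~\ref{th:fixed}).
\item A sequence of semidefinite programs, starting from the classical constant multiplier bound, converges to the optimal cost at an explicit rate (Proposition~\ref{prop:sdp}).
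\end{itemize}
The reason for exactness is that unspent budget can always be converted into cost later, at a price equal to the $H_\infty$ level. Every multiplier is therefore at least this price, which makes every maximization in the Bellman recursion concave.

Section~\ref{sec:setup} defines the game and Section~\ref{sec:solution} solves it. Section~\ref{sec:properties} relates the level to standard $H_\infty$ synthesis and shows that a second budget leads to an NP-hard problem. Section~\ref{sec:example} gives a two-state example in which the classical controller loses an unbounded factor. Section~\ref{sec:end} is a summary, and the proofs are collected in the appendix. They borrow the budget state from \cite{mra} but use none of its results.

\textit{Notation:} A prime denotes the transpose, $|\cdot|$ the Euclidean or induced two-norm, and $|x|_\Pi^2:=x'\Pi x$. Sequences are set in bold, and $\|\mathbf w\|^2:=\sum_k|w_k|^2$. The symbols $\succeq$ and $\succ$ refer to the Loewner order. A sum over $k<T$ starts at $k=0$.

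\section{GaDAR Set Up}
\label{sec:setup}

The plant is
\begin{equation}
x^+=Ax+Bu+Gw\qquad z=Cx+Du\qquad y=Hx
\label{system}
\end{equation}
with state $x\in\bbR^n$, control $u\in\bbR^m$, disturbance $w\in\bbR^q$, uncertainty input $z$, and measurement $y$. State feedback is the case $H=I$. Measurement errors charged to the same budget can be modeled by additional states. The stage cost is $\ell(x,u):=x'Qx+u'Ru$, and $\ell_k:=\ell(x_k,u_k)$. We omit the normalizing factor $1/(2\alpha)$ of \cite{mra}, so that $\alpha=0$ is allowed. Two assumptions are in force throughout.

\begin{assumption}\label{as1}
$(A,B)$ is stabilizable and $G\ne0$.
\end{assumption}
\begin{assumption}\label{as2}
$Q\succ0$ and $R\succ0$.
\end{assumption}

Fix $\kappa\ge0$ such that $|Cx+Du|^2\le\kappa\,\ell(x,u)$ for all $(x,u)$. Fix $\rho$ such that the optimal infinite horizon LQR cost from any $x$ is at most $\rho\,x'Qx$.

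The initial state $x_0$ and budget $\alpha\ge0$ are known. A \emph{policy} $\pi$ is any sequence of maps $u_k=\pi_k(y_0,\dots,y_k)$, and may depend on $(x_0,\alpha)$. No regularity is imposed. A disturbance sequence is \emph{admissible} for $\pi$ if the closed-loop trajectory satisfies \eqref{hard}, that is,
\[
b_0=\alpha\qquad b_{k+1}=b_k+|z_k|^2-|w_k|^2\ge0
\]
A finite admissible sequence remains admissible when continued by zeros. The GaDAR is
\begin{equation}
V^*(x_0,\alpha):=\inf_\pi J(\pi)\qquad
J(\pi):=\sup_{\mathbf w\text{ admissible}}\ \sum_{k=0}^\infty\ell(x_k,u_k)
\label{game}
\end{equation}

\begin{remark}[Uncertainty model]
Along an admissible trajectory, the vectors $(\sqrt{b_{k+1}},w_k)$ and $(\sqrt{b_k},z_k)$ have equal norm. The trajectory is therefore produced by a linear time-varying system $(\chi_{k+1},w_k)=\Delta_k(\chi_k,z_k)$ with $|\Delta_k|\le1$ and a scalar state starting at $\chi_0=\sqrt\alpha$. This is a form of a known interpolation result, see \cite{pktkn}. In particular, for $\alpha=0$, $J(\pi)$ is exactly the worst cost over causal operators $\mathbf w=\Delta(\mathbf z)$ of $\ell_2$ gain at most one, whether these are taken to be nonlinear or linear time-varying.
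\end{remark}

Define the Lagrangian stage cost
\[
s_\lambda(x,u,w):=\ell(x,u)+\lambda\big(|Cx+Du|^2-|w|^2\big)
\]
An \emph{LTI feedback} is a map $(\K\mathbf y)_k=\sum_{j=0}^k\K_jy_{k-j}$ with arbitrary matrices $\K_j$.

\begin{definition}[Level]\label{def:level}
An LTI feedback $\K$ \emph{achieves} $\lambda>0$ if, for $x_0=0$ and $\mathbf u=\K\mathbf y$,
\begin{equation}
\sum_{k<T}s_\lambda(x_k,u_k,w_k)\le0\qquad\text{for all $T$ and all unconstrained $\mathbf w$}
\label{level}
\end{equation}
We then call $\lambda$ \emph{achievable}. The \emph{level} $\theta(\K)$ is the infimum of the numbers that $\K$ achieves, or $\infty$ if there are none. The optimal level is $\theta^*:=\inf_\K\theta(\K)$.
\end{definition}

Condition \eqref{level} states that the closed-loop $H_\infty$ norm from $w$ to
\begin{equation}
\big(\lambda^{-1/2}Q^{1/2}x,\ \lambda^{-1/2}R^{1/2}u,\ z\big)
\label{output}
\end{equation}
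is at most one. Taking $T=2$ and $w_1=0$ gives $\theta(\K)\ge|G'QG|>0$. If $\theta(\K)$ is finite, $\K$ achieves exactly the numbers in $[\theta(\K),\infty)$. The definition does not require internal stability, which is addressed in Proposition~\ref{prop:standard}.

\subsection{Dynamic Programming}

The Bellman operator on functions of the state and the budget $b\ge0$ is
\begin{equation}
(\T V)(x,b):=\inf_u\ \sup_{|w|^2\le b+|z|^2}\Big[\ell(x,u)+V\big(Ax+Bu+Gw,\ b+|z|^2-|w|^2\big)\Big]
\label{bellman}
\end{equation}
where $z=Cx+Du$. This operator describes a controller that knows $(x,b)$, and an output feedback controller generally knows neither after the first stage. Nevertheless, we show that $V^*$ is a fixed point of $\T$ whenever $\theta^*<\infty$. The operator has a family of fixed points indexed by a scalar, and $H$ only selects one of them.

\section{GaDAR Solution}
\label{sec:solution}

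\subsection{Riccati Recursion}

For $\Pi\succeq0$ and $\lambda I\succ G'\Pi G$, define the Riccati map $\Ric_\lambda$ by
\begin{equation}
x'\Ric_\lambda(\Pi)x:=\min_u\max_w\ \big[s_\lambda(x,u,w)+|Ax+Bu+Gw|_\Pi^2\big]
\label{ric}
\end{equation}
The bracket is strictly convex in $u$ and strictly concave in $w$. Its saddle point is $(u,w)=-M^{-1}Sx$, where
\[
M(\lambda,\Pi):=\begin{bmatrix}R+\lambda D'D+B'\Pi B&B'\Pi G\\G'\Pi B&G'\Pi G-\lambda I\end{bmatrix}\quad
S(\lambda,\Pi):=\begin{bmatrix}B'\Pi A+\lambda D'C\\G'\Pi A\end{bmatrix}
\]
Thus $\Ric_\lambda(\Pi)=Q+\lambda C'C+A'\Pi A-S'M^{-1}S$. On its domain the map is continuous and monotone in $\Pi$, and $\Ric_\lambda(\Pi)\succeq Q$.

For an achievable $\theta$, define the multiplier sets and a constant $c$ by
\begin{gather*}
\Lambda_N(\theta):=\{\lam\mid\lambda_0\ge\lambda_1\ge\dots\ge\lambda_N=\lambda_{N+1}=\dots>\theta\}\\
\Lambda(\theta):=\bigcup_{N\ge0}\Lambda_N(\theta)\qquad c:=4\rho(1+\kappa\theta)^2
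\end{gather*}
These sets are convex in the reciprocal variables $\mu_k:=1/\lambda_k$. Proposition~\ref{prop:riccati} shows that the Riccati recursion never breaks down on them and is convex in the same variables.

\begin{proposition}[Monotone multipliers]\label{prop:riccati}
Let Assumptions \ref{as1}--\ref{as2} hold and let $\theta$ be achievable. For $\lam\in\Lambda(\theta)$ with final value $\lambda_\infty$, set $\eta:=(\lambda_\infty-\theta)/(1+\kappa\theta)$.
\begin{enumerate}
\item For every $T$, the recursion $\Pi^{(T)}_T=0$, $\Pi^{(T)}_k=\Ric_{\lambda_k}(\Pi^{(T)}_{k+1})$ is well defined, and
\begin{equation}
G'\Pi_k^{(T)}G\preceq(\lambda_k-\eta)I\qquad 0\le k\le T
\label{margin}
\end{equation}
\item As $T\to\infty$, $\Pi_k^{(T)}$ increases to a limit $\Pi_k(\lam)$. The limits satisfy the same recursion and \eqref{margin}. If $\lambda_k=(1+\varepsilon)\theta$ for all $k$, with $0<\varepsilon\le1$, then $\Pi_0\preceq(c/\varepsilon)Q$.
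\item The functions $x'\Pi_0^{(T)}(\lam)x$ and $x'\Pi_0(\lam)x$ are jointly convex in $(x,\boldsymbol\mu)$.
\end{enumerate}
\end{proposition}

\sketch Summation by parts extends \eqref{level} to nonincreasing weights. Applying this to a trajectory that starts with an impulse gives \eqref{margin}. The substitution $w=\mu_kp$ makes each Riccati step convex.

\medskip
Define the candidate value function
\begin{equation}
V_\theta(x,b):=\inf_{\lam\in\Lambda(\theta)}\ x'\Pi_0(\lam)x+\lambda_0b
\label{value}
\end{equation}
This optimization is convex in $\boldsymbol\mu$, and its objective does not involve $H$. Its upper and lower approximations are
\[
\Vu_N(x,b):=\inf_{\lam\in\Lambda_N(\theta)}x'\Pi_0(\lam)x+\lambda_0b\qquad
\Vl_N(x,b):=\inf_{\lam\in\Lambda(\theta)}x'\Pi_0^{(N)}(\lam)x+\lambda_0b
\]
They satisfy $\theta b=\Vl_0\le\Vl_N\le V_\theta\le\Vu_{N+1}\le\Vu_N$, and $\Vu_0$ is the constant multiplier bound. The next result states that each Bellman step adds one multiplier, with no duality gap.

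\begin{proposition}[Exact Bellman step]\label{prop:bellman}
Let Assumptions \ref{as1}--\ref{as2} hold and let $\theta$ be achievable. Then
\[
\T\Vl_N=\Vl_{N+1}\qquad \T\Vu_N=\Vu_{N+1}\qquad \T V_\theta=V_\theta
\]
In each case the supremum in \eqref{bellman} is attained for every $u$, and the infimum is attained.
\end{proposition}

\sketch Inequality \eqref{margin} compares $\Pi_k$ with $\lambda_k$, which is more than the comparison with $\lambda_{k-1}$ needed to continue the recursion. It makes every function in the infimum concave in $w$. A minimax theorem then moves the multipliers outside the maximization.

\subsection{Infinite Horizon Solution}

For $\lam\in\Lambda(\theta)$, the \emph{saddle trajectory} is the solution of \eqref{system} with $\bar x_0=x_0$ and
\begin{equation}
\begin{bmatrix}\bar u_k\\\bar w_k\end{bmatrix}=-M(\lambda_k,\Pi_{k+1})^{-1}S(\lambda_k,\Pi_{k+1})\,\bar x_k
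\label{saddle}
\end{equation}
We first solve the game with a prescribed feedback, which may for example be static, decentralized, or of low order.

\begin{theorem}[Prescribed feedback]\label{th:fixed}
Let Assumptions \ref{as1}--\ref{as2} hold, and let $\K$ be an LTI feedback with $\theta:=\theta(\K)<\infty$. For every known $x_0\in\bbR^n$ and $\alpha\ge0$:
\begin{enumerate}
\item For each $\lam\in\Lambda(\theta)$, the policy
\begin{equation}
\mathbf u=\bar{\mathbf u}+\K(\mathbf y-H\bar{\mathbf x})
\label{policy}
\end{equation}
has worst-case cost at most $x_0'\Pi_0(\lam)x_0+\lambda_0\alpha$.
\item The minimum of $J$ over all policies $\mathbf u=\mathbf r+\K\mathbf y$, where $\mathbf r$ is a fixed sequence, exists and equals $V_\theta(x_0,\alpha)$.
\end{enumerate}
\end{theorem}

The main result removes the restriction on the form of the policy.

\begin{theorem}[Infinite horizon GaDAR]\label{th:main}
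Let Assumptions \ref{as1}--\ref{as2} hold. If $\theta^*<\infty$, then some LTI feedback $\K^*$ has level $\theta^*$, and for every known $x_0\in\bbR^n$ and $\alpha\ge0$:
\begin{enumerate}
\item The optimal cost of \eqref{game} over all deterministic output feedback policies is
\[
V^*(x_0,\alpha)=\inf_{\lam\in\Lambda(\theta^*)}\ x_0'\Pi_0(\lam)x_0+\lambda_0\alpha
\]
\item This cost is attained by a policy $\mathbf u=\mathbf r^*+\K^*\mathbf y$, in which only $\mathbf r^*$ depends on $(x_0,\alpha)$.
\end{enumerate}
If $\theta^*=\infty$, then $V^*(x_0,\alpha)=\infty$ for all $x_0$ and all $\alpha>0$.
\end{theorem}

\sketch The two theorems share one argument. The saddle trajectory is a stationary point of the Lagrangian, and $\K$ makes the contribution of any deviation from it nonpositive. This gives the upper bound. For the lower bound, the disturbance follows the Bellman recursion for $N$ stages and secures $\sum_{k<N}\ell_k+\theta b_N\ge\Vl_N$. It then converts its remaining budget into cost, at any price below $\theta$, by repeatedly applying a signal that violates the $H_\infty$ inequality. Finally, $\Vl_N\to V_\theta$ by Proposition~\ref{prop:sdp}. Section~\ref{app:proofs} gives the details.

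\begin{remark}[Fixed budget]
If $C=0$ and $D=0$, then $\Pi_0$ is nonincreasing in every $\lambda_k$, so all multipliers may be raised to $\lambda_0$. Formula \eqref{value} becomes a scalar optimization of the kind found for the SiDAR in \cite{mra,mrb}.
\end{remark}

\subsection{Optimal Policy and Implementation}

Proposition~\ref{prop:sdp} gives a finite program for $\Vu_N$ and bounds the truncation error. The change of variables is the usual one for state feedback synthesis, as in \cite{kbm,gshe}.

\begin{proposition}[Semidefinite approximation]\label{prop:sdp}
Let Assumptions \ref{as1}--\ref{as2} hold and let $\theta$ be achievable.
\begin{enumerate}
\item $\Vu_N(x,b)$ is the infimum of $x'P_0^{-1}x+b/\mu_0$ over $P_k\succ0$, $Y_k$, and $0<\mu_0\le\dots\le\mu_N\le1/\theta$, subject to
\begin{equation}
\begin{bmatrix}
P_k&*&*&*&*\\
AP_k+BY_k&P_{k+1}-\mu_kGG'&*&*&*\\
CP_k+DY_k&0&\mu_kI&*&*\\
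P_k&0&0&Q^{-1}&*\\
Y_k&0&0&0&R^{-1}
\end{bmatrix}\succeq0
\label{lmi}
\end{equation}
for $k=0,\dots,N$. Here $P_{N+1}:=P_N$ and $*$ denotes symmetric completion.
\item For $N\ge c$ and all $(x,b)$,
\[
\Vl_N\le V_\theta\le\Vu_N\le\big(1+2\sqrt{c/N}\big)\Vl_N
\]
\end{enumerate}
\end{proposition}

\sketch Item 1 is a Schur complement calculation. For item 2, play the optimal control of the lower recursion against the optimal disturbance of the upper one, and stop at a stage where the state is small.

\medskip
The objective in item 1 has a linear matrix inequality epigraph, so the program is semidefinite. A design therefore consists of choosing an $H_\infty$ feedback, solving \eqref{lmi} for near-optimal multipliers with $\mu_N<1/\theta(\K)$, and applying \eqref{policy}. When the state and budget are available, there is also a time-consistent policy like that of \cite{mra}.

\begin{corollary}[State feedback and receding horizon]
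Let Assumptions \ref{as1}--\ref{as2} hold, let $H=I$, let $G$ have full column rank, and let $\theta=\theta^*<\infty$. Choosing $u_k$ as a minimizer in $(\T V_\theta)(x_k,b_k)$ is optimal from every initial state and budget. Choosing it as a minimizer in $(\T\Vu_{N-1})(x_k,b_k)$, for a fixed $N\ge c$, gives $J\le(1+2\sqrt{c/N})V^*$. In both cases $x_k\to0$ for every admissible disturbance.
\end{corollary}

\begin{proof}
Past disturbances, and hence $b_k$, can be recovered from the states. Let $V=V_\theta$ in the first case and $V=\Vu_N\le\Vu_{N-1}$ in the second. Proposition~\ref{prop:bellman} gives $\ell_k+V(x_{k+1},b_{k+1})\le V(x_k,b_k)$. Sum over $k$ and use Theorem~\ref{th:main}, Proposition~\ref{prop:sdp}, and $Q\succ0$.
\end{proof}

\section{Solution Properties}
\label{sec:properties}

An arbitrary policy may exploit the exactly known initial state, for instance by cancelling an unstable zero. This is why Definition~\ref{def:level} does not impose internal stability. In the following standard cases, imposing it does not change the optimal level.

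\begin{proposition}[Standard $H_\infty$ synthesis]\label{prop:standard}
Let Assumptions \ref{as1}--\ref{as2} hold. Suppose that either $H=I$, or $(A,H)$ is detectable and
\[
\begin{bmatrix}A-\zeta I&G\\H&0\end{bmatrix}\quad\text{has full row rank for all complex $\zeta$ with $|\zeta|\ge1$}
\]
Then every $\lambda>\theta^*$ is achieved by a finite dimensional, internally stabilizing feedback. For $H=I$ it can be taken static.
\end{proposition}

In these cases $\theta^*$ can be found by bisection on the usual $H_\infty$ test \cite{ga} for the output \eqref{output}. Since $\Lambda(\theta^*)=\bigcup_{\theta>\theta^*}\Lambda(\theta)$, policies \eqref{policy} with such feedbacks come arbitrarily close to $V^*$ when $\theta^*<\infty$.

The GaDAR charges the whole disturbance to one budget. The next result shows that a comparably tractable solution should not be expected for two budgets, even without a control input.

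\begin{proposition}[Two budgets]\label{prop:hard}
Consider $x^+=Ax+Gw+G_dd$ and $z=Cx$, with a known initial state. Let $w$ satisfy \eqref{hard} with $\alpha=0$, and let $\|\mathbf d\|^2\le\sigma$. It is NP-hard to approximate the supremum of $\sum_kx_k'Qx_k$ within relative error $n^{-13}$. This holds for scalar $w$, nilpotent $A$, $Q\succ0$, and rational data whose numerators and denominators are polynomially bounded in $n$.
\end{proposition}

\sketch A large initial transient rewards $w$ for spending one unit of energy at each of the first stages. Causality then forces $d_0$, suitably scaled, to be close to a sign vector. The remaining cost is the size of the corresponding cut in a graph.

\section{Numerical Example}
\label{sec:example}

For $0<g<1$, take $H=Q=I$, $D=0$, $\alpha=0$, and
\[
A=\begin{bmatrix}0&0\\1&0\end{bmatrix}\quad B=\begin{bmatrix}0\\1\end{bmatrix}\quad G=gB\quad C=\begin{bmatrix}0&1\end{bmatrix}\quad R=\frac1{(1-g)^2}\quad x_0=\begin{bmatrix}1\\0\end{bmatrix}
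\]
The optimal level is $\theta^*=g^2/(1-g^2)$. Indeed, $\K=0$ achieves it, and \eqref{level} with $T=2$ rules out smaller values. Each $\Pi_k$ is diagonal with second entry $1+\lambda_k$, and \eqref{ric} gives
\[
x_0'\Pi_0x_0=1+\frac1\phi\qquad\bar u_0=-\frac{(1-g)^2}\phi\qquad
\phi:=(1-g)^2+\frac1{1+\lambda_1}-\frac{g^2}{\lambda_0}
\]
The best constant multiplier is $\lambda=g/(1-g)$, with $\phi=2(1-g)^2$. Over monotone multipliers, the supremum $\phi=2(1-g)$ is approached as $\lambda_0\to\infty$ and $\lambda_1\to\theta^*$. Hence
\[
V^*=1+\frac1{2(1-g)}\qquad\Vu_0=1+\frac1{2(1-g)^2}
\]

The loss affects the controller as well as the bound. The constant multiplier design applies $u_0=-1/2$, to guard against a nonzero $w_0$ that no causal uncertainty can produce. It pays at least $1+1/(4(1-g)^2)$ on every trajectory, and the ratio of this cost to $V^*$ is unbounded as $g\to1$. At $g=0.99$ the optimal worst-case cost is $51$, the classical bound is $5001$, and the classical controller pays at least $2501$.

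\section{Summary}
\label{sec:end}

For one unstructured causal uncertainty, a known initial state, and a finite $H_\infty$ level, the unconstrained infinite horizon minmax regulator separates into an $H_\infty$ feedback design and a convex feedforward design. The two parts share one number, the $H_\infty$ level, which is the price of unspent budget. No deterministic nonlinear output feedback policy does better.

The result concerns time-varying uncertainty. For time-invariant or memoryless uncertainty, \eqref{value} is only an upper bound. Uncertain initial states, direct feedthrough from $w$, and constraints on states or controls are not covered.

\section{Appendix}

This appendix states a minimax theorem and three lemmas, and then proves the results above.

\begin{theorem}[Fan \cite{fan}]\label{th:fan}
Let $W\subset\bbR^q$ be nonempty, compact and convex, and let $Y$ be a nonempty convex subset of a real vector space. If $h:W\times Y\to\bbR$ is concave and continuous in its first argument and convex in its second, then $\max_W\inf_Yh=\inf_Y\max_Wh$.
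\end{theorem}

The first lemma extends \eqref{level} to nonincreasing multipliers.

\begin{lemma}[Monotone weights]\label{lem:abel}
Let $\K$ achieve $\theta$, and let $\lambda_0\ge\dots\ge\lambda_{T-1}>\theta$. Every trajectory with $x_0=0$ and $\mathbf u=\K\mathbf y$ satisfies
\[
\sum_{k<T}s_{\lambda_k}(x_k,u_k,w_k)\le-\frac{\lambda_{T-1}-\theta}{1+\kappa\theta}\sum_{k<T}|w_k|^2
\]
\end{lemma}

\begin{proof}
Let $a_t:=\sum_{k<t}(|w_k|^2-|z_k|^2)$. By \eqref{level}, $\sum_{k<t}\ell_k\le\theta a_t$, so $a_t\ge0$. Therefore
\[
\sum_{k<T}\lambda_k(a_{k+1}-a_k)=\lambda_{T-1}a_T+\sum_{t=1}^{T-1}(\lambda_{t-1}-\lambda_t)a_t\ge\lambda_{T-1}a_T
\]
The sum of the $s_{\lambda_k}$ is thus at most $(\theta-\lambda_{T-1})a_T$. Finally, $\sum_{k<T}|w_k|^2=a_T+\sum_{k<T}|z_k|^2\le(1+\kappa\theta)a_T$.
\end{proof}

The second lemma gives a finite certificate that a number is not achievable. It is classical in substance. It is a form of Arveson's distance formula \cite{arv}, which underlies the comparison of time-invariant controllers with time-varying and nonlinear ones \cite{ff,kp}, combined with averaging over shifts \cite{sd}. We prove the version needed here, which has no rank assumptions.

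For a horizon $T$ and $x_0=0$, let $F_\lambda(\mathbf u,\mathbf w):=\sum_{k<T}s_\lambda(x_k,u_k,w_k)$. Let $y^0_k$ be the measurement produced by $\mathbf w$ when $\mathbf u=0$, and let
\[
\mathcal N_t:=\{\mathbf w\mid y_k^0=0\text{ for }k<t\}
\]
A \emph{test for $\lambda$} is a triple $(T,t,\mathbf v)$ with $0\le t\le T$, $\mathbf v\in\mathcal N_t$, $\|\mathbf v\|=1$, and
\begin{equation}
\min\{F_\lambda(\mathbf u,\mathbf v)\mid u_k=0\text{ for }k<t\}>0
\label{test}
\end{equation}

\begin{lemma}[Tests]\label{lem:test}
A number $\lambda>0$ is achievable if and only if there is no test for $\lambda$. If $\theta^*<\infty$, then $\theta^*$ is achievable.
\end{lemma}

\begin{proof}
An LTI feedback responds to $\mathbf v\in\mathcal N_t$ with $u_k=0$ for $k<t$, so a test contradicts \eqref{level}. Conversely, suppose that there is no test.

\textbf{Finite horizon.} Fix $T$. The Hessian of $F_\lambda$ in $\mathbf u$ is positive definite. A triangular factorization and completion of the square give
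\[
F_\lambda(\mathbf u,\mathbf w)=|\Gamma\mathbf u+Z\mathbf w|^2-\mathbf w'W\mathbf w
\]
with $\Gamma$ lower triangular and invertible. Let $Z_k$ be the block rows of $Z$. The first $t$ blocks of $\mathbf u$ vanish exactly when those of $\Gamma\mathbf u$ do. The absence of tests therefore means
\begin{equation}
\sum_{k<t}|Z_k\mathbf w|^2\le\mathbf w'W\mathbf w\qquad\mathbf w\in\mathcal N_t,\quad0\le t\le T
\label{nest}
\end{equation}
In particular, $W_0:=W\succeq0$.

We construct matrices $E_k$ in order, with $E_k=Z_k$ on $\mathcal N_{k+1}$ and $W_{k+1}:=W_k-E_k'E_k\succeq0$. On $\mathcal N_{k+1}$ we have $E_j=Z_j$ for $j<k$, so \eqref{nest} gives $|Z_k\mathbf w|\le|W_k^{1/2}\mathbf w|$ there. Thus $W_k^{1/2}\mathbf w\mapsto Z_k\mathbf w$ is a well-defined contraction on $W_k^{1/2}\mathcal N_{k+1}$. Extend it by zero on the orthogonal complement and compose it with $W_k^{1/2}$ to obtain $E_k$.

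Since $E_k-Z_k$ vanishes on $\mathcal N_{k+1}$, the vector $(E_k-Z_k)\mathbf w$ is a linear function of $y_0^0,\dots,y_k^0$. So is the block $u_k$ of $\mathbf u:=\Gamma^{-1}(E-Z)\mathbf w$. This control gives $F_\lambda=-\mathbf w'W_T\mathbf w\le0$. The inequality also holds on every shorter horizon, because we may set the later disturbances to zero and $s_\lambda(x,u,0)\ge0$.

\textbf{Time invariance.} Let $\mathcal U$ be the set of infinite block matrices $U$ such that $\mathbf u=U\mathbf w$ satisfies \eqref{level} and each $u_k$ is a linear function of $y_0^0,\dots,y_k^0$. This set is convex and closed under entrywise limits. Its entries are uniformly bounded because $\sum u_k'Ru_k\le\lambda\|\mathbf w\|^2$. The finite horizon maps obey the same bound, and their limit points lie in $\mathcal U$, so $\mathcal U$ is nonempty.

Considering $w_0=0$ shows that deleting the first block row and column maps $\mathcal U$ into itself. Any limit point of the averages of the successive shifts of one element is then a Toeplitz element $U\in\mathcal U$.

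Write $\mathbf y=\mathcal P_w\mathbf w+\mathcal P_u\mathbf u$, and regard $U$, $\mathcal P_w$ and $\mathcal P_u$ as formal power series in the delay $\zeta^{-1}$. The condition on row $k$ says that $U=\Theta^{(k)}\mathcal P_w$ modulo $\zeta^{-k-1}$ for some $\Theta^{(k)}$. Bring $\mathcal P_w$ to Smith form over the ring of formal power series, so that it is diagonal and each diagonal entry is a power of $\zeta^{-1}$ or zero. In these coordinates, the congruences for all $k$ say that each column of $U$ is divisible by the corresponding power, or vanishes if that column of $\mathcal P_w$ does. Hence $U=\Theta\mathcal P_w$ for a single series $\Theta$. As $\mathcal P_u$ is strictly causal, $\K:=(I+\Theta\mathcal P_u)^{-1}\Theta$ is an LTI feedback. It produces $\mathbf u=U\mathbf w$ and so achieves $\lambda$.

\textbf{Attainment.} The minimum in \eqref{test} is continuous in $\lambda$. A test for $\theta^*$ would therefore be a test for slightly larger numbers, which are achievable. So there is none.
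\end{proof}

The third lemma prices the unspent budget. Repeating a finite violating signal is a device familiar from converse small gain theorems \cite{mt,sha}.

\begin{lemma}[Price of the budget]\label{lem:price}
Let $\lambda>0$. Suppose that either (a) $\pi$ is any policy and $\lambda<\theta^*$, or (b) $\pi$ has the form $\mathbf u=\mathbf r+\K\mathbf y$ and $\lambda<\theta(\K)$. Then every finite admissible history ending with budget $b$ has an admissible continuation whose remaining cost is at least $\lambda b$.
\end{lemma}

\begin{proof}
We first find a unit-norm sequence $\mathbf v$ of finite length $T$ with the following property. After any history with budget $b$, one of the two blocks $\pm\sqrt b\,\mathbf v$ makes the sum of $s_\lambda$ over the next $T$ stages nonnegative.

In case (b), take $\mathbf v$ violating \eqref{level} and apply $a\mathbf v$ with $a\in\bbR$. By linearity and time invariance, the block sum is a quadratic in $a$ with positive leading coefficient. Its constant term is nonnegative since $s_\lambda(x,u,0)\ge0$. One of the choices $a=\pm\sqrt b$ makes the linear term nonnegative too.

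In case (a), take a test $(T,t,\mathbf v)$ from Lemma~\ref{lem:test} and apply $a\mathbf v$. By induction, the first $t$ measurements and controls in the block do not depend on $a$. Fix those controls and minimize the block sum over the others. The result is a lower bound on the actual block sum. It is a quadratic in $a$ whose leading coefficient is the minimum in \eqref{test} and whose constant term is nonnegative. Choose the sign as before.

Each such block is admissible, since its total energy equals the budget at its start. Apply blocks repeatedly. Let $b^{(i)}$ be the budget at the start of block $i\ge0$, and let $J_i$ be the cost incurred in that block. Then
\[
J_i\ge\lambda\big(b^{(i)}-b^{(i+1)}\big)\qquad b^{(i+1)}=\sum_{k\in\text{block }i}|z_k|^2\le\kappa J_i
\]
If $\sum_iJ_i=\infty$, the claim holds. Otherwise $b^{(i)}\to0$, and summing the first inequality gives $\sum_iJ_i\ge\lambda b$.
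\end{proof}

\subsection{Proofs of Main Results}
\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:riccati}]
Let $\K$ achieve $\theta$. We use one consequence of \eqref{ric} twice. Suppose that $\Pi_k^{(T)},\dots,\Pi_T^{(T)}$ are defined. Whatever the controls are, choosing each $w_j$ to maximize the bracket in \eqref{ric}, given $(x_j,u_j)$, yields
\begin{equation}
\sum_{j=k}^{T-1}s_{\lambda_j}(x_j,u_j,w_j)\ge x_k'\Pi_k^{(T)}x_k
\label{force}
\end{equation}

\textbf{Item 1.} We use backward induction. Inequality \eqref{margin} holds at $k=T$. If it holds at $k+1$, then $\Pi_k^{(T)}$ is defined, because $\lambda_k\ge\lambda_{k+1}$. Start the loop $\mathbf u=\K\mathbf y$ from rest with an arbitrary first disturbance $v$. The first control is zero and the next state is $Gv$. From there, use the disturbances in \eqref{force}. Lemma~\ref{lem:abel}, with the weights $(\lambda_k,\lambda_k,\lambda_{k+1},\dots,\lambda_{T-1})$, gives
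\[
-\lambda_k|v|^2+v'G'\Pi_k^{(T)}Gv\le-\eta|v|^2
\]
This is \eqref{margin} at $k$.

\textbf{Item 2.} The matrices increase with $T$ because $\Ric_\lambda$ is monotone. Suppose first that $\lambda_k=\lambda$ for all $k$. Define
\[
f(x,u):=\ell(x,u)+\lambda|z|^2\qquad\tau:=\frac{\theta(1+\kappa\lambda)}{\lambda(1+\kappa\theta)}=1-\frac{\lambda-\theta}{\lambda(1+\kappa\theta)}\in(0,1)
\]
Since $\tau/\theta-1/\lambda=\kappa(1-\tau)$ and $|z|^2\le\kappa\ell$, we have
\begin{equation}
\ell/\lambda+|z|^2\le\tau\big(\ell/\theta+|z|^2\big)
\label{strict}
\end{equation}
Let $(\hat{\mathbf x},\hat{\mathbf u})$ be the LQR trajectory from $x$, and apply $\mathbf u=\hat{\mathbf u}+\K(\mathbf y-H\hat{\mathbf x})$. The deviation $(\tilde{\mathbf x},\tilde{\mathbf u})$ from the LQR trajectory is the closed-loop response to $\mathbf w$ from rest. By \eqref{level} and \eqref{strict}, $\sum_{k<T}f(\tilde x_k,\tilde u_k)\le\tau\lambda\sum_{k<T}|w_k|^2$. As $f$ is a nonnegative quadratic form,
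\[
f(x_k,u_k)\le f(\hat x_k,\hat u_k)/(1-\tau)+f(\tilde x_k,\tilde u_k)/\tau
\]
Summing and using \eqref{force},
\[
x'\Pi_0^{(T)}x\le\frac{(1+\kappa\lambda)\rho}{1-\tau}\,x'Qx=\frac{\lambda(1+\kappa\lambda)(1+\kappa\theta)\rho}{\lambda-\theta}\,x'Qx
\]
The matrices therefore converge. For $\lambda=(1+\varepsilon)\theta$ with $0<\varepsilon\le1$, the last coefficient is at most $c/\varepsilon$.

For $\lam\in\Lambda_N(\theta)$ this proves convergence when $k\ge N$. The uniform margin in \eqref{margin} keeps the limits in the domain of the Riccati maps. Continuity gives convergence for $k<N$, and the recursion for the limits.

\textbf{Item 3.} Let $\psi_k(x,\boldsymbol\mu):=x'\Pi_k^{(T)}x$, so that $\psi_T=0$. Substituting $w=\mu_kp$ in \eqref{ric} gives
\begin{equation}
\begin{split}
\psi_k(x,\boldsymbol\mu)=\min_u\max_p\Big[&\ell(x,u)+\frac{|Cx+Du|^2}{\mu_k}-\mu_k|p|^2\\
&+\psi_{k+1}(Ax+Bu+\mu_kGp,\boldsymbol\mu)\Big]
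\end{split}
\label{convex}
\end{equation}
If $\psi_{k+1}$ is convex, then for fixed $p$ every term is jointly convex in $(x,u,\boldsymbol\mu)$. Maximizing over $p$ and then minimizing over $u$ preserve convexity. So does the limit $T\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bellman}]
Each of the three functions has the form
\[
V(x,b)=\inf_{\lam\in\mathcal S}\ x'\Pi(\lam)x+\lambda_0b
\]
By Proposition~\ref{prop:riccati}, $G'\Pi(\lam)G\prec\lambda_0I$ and $x'\Pi(\lam)x$ is jointly convex in $(x,\boldsymbol\mu)$. Fix $(x,b,u)$. Set $\xi:=Ax+Bu$, $\beta:=b+|z|^2$, and
\[
h(w,\lam):=|\xi+Gw|^2_{\Pi(\lam)}+\lambda_0(\beta-|w|^2)
\]
This function is strictly concave in $w$. On the ball $|w|^2\le\beta$ it is convex in $\boldsymbol\mu$, because the coefficient of $\lambda_0=1/\mu_0$ is nonnegative. Theorem~\ref{th:fan}, followed by Lagrange duality for a concave maximization over a ball, gives
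\begin{align*}
\max_{|w|^2\le\beta}V(\xi+Gw,\beta-|w|^2)&=\inf_{\lam\in\mathcal S}\ \max_{|w|^2\le\beta}h(w,\lam)\\
&=\inf_{\lam\in\mathcal S}\ \inf_{\lambda\ge\lambda_0}\ \max_{w\in\bbR^q}\Big[|\xi+Gw|_{\Pi(\lam)}^2+\lambda(\beta-|w|^2)\Big]
\end{align*}
The second equality follows from Slater's condition if $\beta>0$, and by letting $\lambda\to\infty$ if $\beta=0$.

Add $\ell(x,u)$ to both sides. As in \eqref{convex}, the expression under the two infima is jointly convex in $(u,1/\lambda,\boldsymbol\mu)$. The resulting function of $u$ is thus convex, finite, and at least $u'Ru$, so it attains its minimum. Interchanging infima,
\[
(\T V)(x,b)=\inf_{\lam\in\mathcal S}\ \inf_{\lambda\ge\lambda_0}\ x'\Ric_\lambda(\Pi(\lam))x+\lambda b
\]
Placing a multiplier $\lambda\ge\lambda_0$ in front of $\lam$ produces all of $\Lambda_{N+1}(\theta)$ from $\Lambda_N(\theta)$, and all of $\Lambda(\theta)$ from $\Lambda(\theta)$. The three identities follow.
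\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sdp}]
\textbf{Item 1.} Set $K_k:=Y_kP_k^{-1}$, $\lambda_k:=1/\mu_k$, and
\[
X_k:=\begin{bmatrix}A+BK_k&G\\C+DK_k&0\\I&0\\K_k&0\end{bmatrix}
\]
By a Schur complement, \eqref{lmi} is equivalent to
\[
X_k\diag(P_k,\mu_kI)X_k'\preceq\diag(P_{k+1},\mu_kI,Q^{-1},R^{-1})
\]
A matrix and its transpose have equal norms, so this is equivalent to
\begin{equation}
s_{\lambda_k}(x,K_kx,w)+|(A+BK_k)x+Gw|^2_{P_{k+1}^{-1}}\le|x|^2_{P_k^{-1}}\qquad\text{for all }x,w
\label{dissip}
\end{equation}
For $\lam\in\Lambda_N(\theta)$, the matrices $P_k=\Pi_k^{-1}$ and the control gains in \eqref{saddle} satisfy \eqref{dissip}.

Conversely, take a feasible point with $\mu_N<1/\theta$ and continue it as a constant beyond $N$. Backward induction with \eqref{dissip} gives $\Pi_k^{(T)}\preceq P_k^{-1}$ for every $T$, so $\Pi_0\preceq P_0^{-1}$. A feasible point with $\mu_N=1/\theta$ is a limit of its convex combinations with a feasible point having $\mu_N<1/\theta$. Such points therefore do not lower the infimum.

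\textbf{Item 2.} Only the last inequality needs proof. Let $v:=\Vl_N(x,b)$, and build a trajectory from $(x,b)$. At stage $k<N$, let $u_k$ be a minimizer in $(\T\Vl_{N-k-1})(x_k,b_k)$. Given $u_k$, let $w_k$ be an admissible maximizer of $\Vu_{N-k-1}(x_{k+1},b_{k+1})$. Proposition~\ref{prop:bellman} and the bounds $\Vl_j\ge\Vl_0$ and $\Vu_j\le\Vu_0$ give, for every $t\le N$,
\[
v\ge\sum_{k<t}\ell_k+\theta b_t\qquad\Vu_N(x,b)\le\sum_{k<t}\ell_k+\Vu_0(x_t,b_t)
\]
By the first inequality with $t=N$, some $t<N$ has $\ell_t\le v/N$. For $0<\varepsilon\le1$, item 2 of Proposition~\ref{prop:riccati} gives $\Vu_0(x_t,b_t)\le(c/\varepsilon)\ell_t+(1+\varepsilon)\theta b_t$. Hence
\[
\Vu_N(x,b)\le\Big(1+\varepsilon+\frac c{\varepsilon N}\Big)v
\]
Choose $\varepsilon=\sqrt{c/N}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fixed}]
\textbf{Upper bound.} Fix $\lam$ and $T$. Regard $L_T(\mathbf u,\mathbf w):=\sum_{k<T}s_{\lambda_k}(x_k,u_k,w_k)$ as a quadratic function of the inputs, with initial state $x_0$. Let $M_k$ and $S_k$ be $M$ and $S$ evaluated at $(\lambda_k,\Pi_{k+1}^{(T)})$. Completing the square at each stage gives
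\[
L_T=x_0'\Pi_0^{(T)}x_0+\sum_{k<T}e_k'M_ke_k\qquad e_k:=\begin{bmatrix}u_k\\w_k\end{bmatrix}+M_k^{-1}S_kx_k
\]
Every $e_k$ vanishes on the trajectory \eqref{saddle} formed with $\Pi^{(T)}_{k+1}$ in place of $\Pi_{k+1}$. That trajectory is therefore a stationary point of $L_T$. Denoting deviations from it by tildes,
\[
L_T=x_0'\Pi_0^{(T)}x_0+\sum_{k<T}s_{\lambda_k}(\tilde x_k,\tilde u_k,\tilde w_k)
\]
Apply \eqref{policy} with this finite horizon trajectory. The deviations solve \eqref{system} with $\tilde x_0=0$ and $\tilde{\mathbf u}=\K\tilde{\mathbf y}$. By Lemma~\ref{lem:abel}, $L_T\le x_0'\Pi_0^{(T)}x_0$ for every $\mathbf w$. Setting $w_k=0$ for $k\ge t$ gives the same bound on $L_t$ for $t\le T$.

Now fix $t$ and $\mathbf w$, and let $T\to\infty$. By Proposition~\ref{prop:riccati}, the finite horizon trajectories converge at each stage to \eqref{saddle}. Thus $L_t\le x_0'\Pi_0x_0$ under \eqref{policy}. If $\mathbf w$ is admissible, then
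\[
\sum_{k<t}\lambda_k(b_{k+1}-b_k)=-\lambda_0\alpha+\sum_{k=1}^{t-1}(\lambda_{k-1}-\lambda_k)b_k+\lambda_{t-1}b_t\ge-\lambda_0\alpha
\]
Consequently $\sum_{k<t}\ell_k\le x_0'\Pi_0x_0+\lambda_0\alpha$ for all $t$, which proves item 1.

\textbf{Lower bound.} Let $\pi$ be any policy $\mathbf u=\mathbf r+\K\mathbf y$, and fix $N$. At each stage $k<N$, given $u_k$, choose an admissible $w_k$ that maximizes $\Vl_{N-k-1}(x_{k+1},b_{k+1})$. Since $\pi$ is deterministic, this defines a disturbance sequence. Proposition~\ref{prop:bellman} gives
\[
\sum_{k<N}\ell_k+\theta b_N\ge\Vl_N(x_0,\alpha)
\]
By Lemma~\ref{lem:price}(b), for each $0<\lambda<\theta$ some admissible continuation costs at least $\lambda b_N$. Letting $\lambda\uparrow\theta$ gives $J(\pi)\ge\Vl_N(x_0,\alpha)$. Letting $N\to\infty$ and using Proposition~\ref{prop:sdp} gives $J(\pi)\ge V_\theta(x_0,\alpha)$.

\textbf{Attainment.} By item 1 and the lower bound, there are feedforward sequences $\mathbf r^i$ whose worst-case costs are finite and tend to $V_\theta(x_0,\alpha)$. The disturbance $\mathbf w=0$ is admissible, so the states and controls that it produces are bounded uniformly in $i$. Hence $r_k^i=u_k-(\K\mathbf y)_k$ is bounded for each $k$. Pass to a subsequence that converges at every stage to some $\mathbf r$.

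Let $\mathbf w$ be admissible for $\mathbf r$. In the loop with $\mathbf r^i$, define $w_k^i$ recursively as the projection of $w_k$ onto the ball of radius $(b_k^i+|z_k^i|^2)^{1/2}$. Then $\mathbf w^i$ is admissible for $\mathbf r^i$. By induction on $k$, its states, controls, budgets and disturbances converge to those of $(\mathbf r,\mathbf w)$. Every partial cost of $(\mathbf r,\mathbf w)$ is therefore at most $V_\theta(x_0,\alpha)$, so $\mathbf r$ attains the minimum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\theta^*<\infty$. Lemma~\ref{lem:test} provides $\K^*$, and Theorem~\ref{th:fixed} provides $\mathbf r^*$ with worst-case cost $V_{\theta^*}(x_0,\alpha)$. The lower bound in the preceding proof used the form of $\pi$ only through Lemma~\ref{lem:price}(b). With $\theta=\theta^*$ and Lemma~\ref{lem:price}(a) in its place, the same argument gives $J(\pi)\ge V_{\theta^*}(x_0,\alpha)$ for every policy.

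If $\theta^*=\infty$, apply Lemma~\ref{lem:price}(a) at stage zero. It gives $J(\pi)\ge\lambda\alpha$ for every $\pi$ and every $\lambda>0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:standard}]
Let $\lambda>\theta^*$. If $H=I$, Proposition~\ref{prop:riccati} gives a fixed point $\Pi\succ0$ of $\Ric_\lambda$. Its saddle point gain satisfies \eqref{dissip} with $P_k=P_{k+1}=\Pi^{-1}$. This gain is stabilizing because $Q\succ0$, and it achieves $\lambda$.

In the second case, choose $F$ and $L$ so that $A+BF$ and $A+LH$ are stable. Write $\K^*$ in the observer form
\[
\hat x^+=A\hat x+Bu-Le\qquad e:=y-H\hat x\qquad\mathbf u=F\hat{\mathbf x}+\Theta\mathbf e
\]
with $\hat x_0=0$ and $\Theta$ causal and LTI. This is possible because the map from $\mathbf y$ to $\mathbf e$ has identity direct term and so has a causal inverse. From rest, $\mathbf e=T_3\mathbf w$ with $T_3:=H(\zeta I-A-LH)^{-1}G$. The closed-loop map to \eqref{output} is $T_1+T_2\Theta T_3$, with $T_1$ and $T_2$ stable and rational. By \eqref{strict} with $\theta=\theta^*$, its norm is less than one.

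The maps from $\mathbf w$ to $\mathbf x$, $\mathbf u$ and $\mathbf x-\hat{\mathbf x}$ are bounded, so $\Theta T_3\in H_\infty$. By the rank assumption, $T_3(\zeta)$ has full row rank for $1\le|\zeta|<\infty$. It thus has a rational right inverse with no poles in that region. Multiplying by a delay gives a stable proper $T_4$ with $T_3T_4=\zeta^{-j}I$ for some $j$. It follows that $\Theta\in H_\infty$.

Let $\Theta_i$ be the Fej\'er means of $\Theta$. They are averages of rotations of $\Theta$, with weights concentrating at the zero rotation. Since $T_1$, $T_2$ and $T_3$ are uniformly continuous on the unit circle,
\[
\limsup_{i\to\infty}\|T_1+T_2\Theta_iT_3\|_\infty\le\|T_1+T_2\Theta T_3\|_\infty<1
\]
Each $\Theta_i$ has a finite impulse response. For large $i$, it gives a finite dimensional, internally stabilizing feedback that achieves $\lambda$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
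We reduce from the maximum cut problem for simple graphs, which is NP-hard \cite{gjs}. Take a graph with $\nu$ vertices, Laplacian $\mathcal L$, and maximum cut $\gamma$. Then $|\mathcal L|\le\nu$ and $\max_{p\in\{\pm1\}^\nu}p'\mathcal Lp=4\gamma$.

\textbf{Construction.} Let $c_j:=(\nu+1-j)^2$ for $1\le j\le\nu$, and $c_j:=0$ for $j>\nu$. Set $\sigma:=\sum_jc_j\le\nu^3$ and $a:=\nu^9$. For $d_t\in\bbR^\nu$, define $p_t$ componentwise by $p_t^j:=d_t^j/(\nu+1-j)$, with $p_t:=0$ for $t<0$. The state $x_k$ consists of $p_{k-1},\dots,p_{k-\nu}$ and a register $\xi_k=(\xi_k^0,\dots,\xi_k^{\nu+1})$ with
\[
\xi_{k+1}=(\xi_k^1+w_k,\ \xi_k^2,\dots,\xi_k^{\nu+1},\ 0)\qquad\xi_0=(0,0,ac_1,\dots,ac_\nu)
\]
So $A$ is nilpotent and $n=\nu^2+\nu+2$. Let $z_k:=(p_{k-1}^1,p_{k-2}^2,\dots,p_{k-\nu}^\nu)$, and use the stage cost $|x_k|^2+p_{k-1}'\mathcal Lp_{k-1}$.

Since $z_0=0$, we have $w_0=0$ and $b_1=0$. The total cost is $J_0-a\delta+E$, where
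\begin{gather*}
J_0:=a^2\sum_{k=1}^\nu(k+2)c_k^2+2a\sigma\qquad\delta:=2\sigma-2\sum_{k=1}^\nu c_kw_k\\
E:=\|\mathbf w\|^2+\nu\|\mathbf p\|^2+\sum_tp_t'\mathcal Lp_t
\end{gather*}
Admissibility gives $\|\mathbf w\|^2\le\|\mathbf z\|^2=\|\mathbf p\|^2\le\sigma$, so $0\le E\le3\nu^4$.

\textbf{Lower bound.} Let $p_0$ be the sign vector of a maximum cut, let $w_1=\dots=w_\nu=1$, and let all other inputs vanish. This choice is admissible and costs $J_0+\nu(\nu+1)+4\gamma$.

\textbf{Upper bound.} Substitute $2w_k=1+w_k^2-(w_k-1)^2$ and $w_k^2=|z_k|^2+b_k-b_{k+1}$ in the definition of $\delta$, and sum by parts. This gives
\begin{align*}
\delta={}&\sum_{k=1}^\nu\big[c_k(w_k-1)^2+(c_k-c_{k+1})b_{k+1}\big]\\
&+\sum_{t\ge1}\sum_{j=1}^\nu(c_j-c_{t+j})(p_t^j)^2+\big(\sigma-\|\mathbf d\|^2\big)
\end{align*}
Every term is nonnegative and every coefficient is at least one. Hence $(w_k-1)^2\le\delta$ and $b_{k+1}\le\delta$ for $1\le k\le\nu$, and $\sum_{t\ge1}|p_t|^2\le\delta$.

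A trajectory with cost at least $J_0$ has $\delta\le E/a\le3\nu^{-5}$. For such a trajectory and $1\le k\le\nu$, with absolute implied constants,
\[
(p_0^k)^2=|z_k|^2+O(\delta)=w_k^2+O(\delta)=1+O(\sqrt\delta)
\]
Comparing $p_0$ with its sign vector gives
\[
E\le(\nu+1)\|\mathbf p\|^2+\sum_tp_t'\mathcal Lp_t\le\nu(\nu+1)+4\gamma+O(\nu^2\sqrt\delta)
\]
The worst-case cost is therefore $J_0+\nu(\nu+1)+4\gamma+O(\nu^{-1/2})$. This number is $O(\nu^{24})$, while $n^{-13}\le\nu^{-26}$. For all large $\nu$, an approximation with relative error $n^{-13}$ determines the integer $\gamma$.
\end{proof}

\end{document}
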